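# On the Largest Expanders in Graphs with Good Hierarchical Community Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hierarchical Community Structure (HCS) of a graph is obtained by recursively maximizing modularity. Li et al. proposed it as an explanation for the performance of SAT solvers, and stated that logarithmic depth and $o(f)$ inter-community edges per large community exclude expanders of size $f$. We determine, up to a constant factor, how large such expanders can be.

Suppose that every community with more than $k$ vertices is split, and that each such split cuts at most $k$ edges. We prove that a graph with $m$ edges then has treedepth $O(k\lambda)$, where $\lambda=\log\log(4+\min\{k,m/k\})$, and that its expander subgraphs have $O(k\lambda)$ vertices. No assumption on depth or degrees is needed. Unsatisfiable formulas with such a variable incidence graph have resolution refutations of size $2^{O(k\lambda)}$. All three bounds are tight. For $m=O(f)$ our result strengthens the statement of Li et al. In general the factor $\lambda$ cannot be dropped: we give a counterexample, with unbounded vertex degrees, to their statement.

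## 1 Introduction

Conflict-Driven Clause-Learning (CDCL) solvers routinely decide very large industrial formulas, although SAT is NP-complete. One proposed explanation is that the variables of these formulas fall into loosely connected communities [2]. A single partition into communities guarantees nothing, because a hard formula can be hidden inside it [14]. Li et al. [11] therefore proposed to partition the communities recursively, and showed that the resulting HCS parameters predict solver run time well.

**Expanders and HCS:** Resolution lower bounds typically come from expansion, so it is natural to ask whether good HCS excludes large expanders. The main theorem of [11] makes the following assertion, for $f=f(n)$ superpolylogarithmic and $O(n)$, in a setting where leaf size and community degree are $O(\log n)$.

> (★) If the depth is $O(\log n)$ and all communities of size $\Omega(f)$ have $o(f)$ inter-community edges, then no subgraph is an expander of size $f$.

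That paper leaves open whether HCS parameters give an upper bound on proof size.

The difficulty is that an expander can lose a small part of itself at each level. If every level cuts $k$ edges, then summing over $O(\log n)$ levels bounds its size only by $O(k\log n)$. We show that modularity maximization allows far fewer such levels, and we find their number up to a constant factor. Below, a decomposition has *width at most $k$* if every community with more than $k$ vertices is split by cutting at most $k$ edges. We write $m$ for the number of edges and

$$\lambda=\log\log\bigl(4+\min\{k,m/k\}\bigr).$$

**Contributions:**

1. **Upper Bound:** Width at most $k$ implies treedepth $O(k\lambda)$ and limits expander subgraphs to $O(k\lambda)$ vertices. This is $O(k\log\log k)$ whatever the size of the graph or the depth of the decomposition. For $m=O(f)$ we obtain (★) without its depth assumption and with a stronger conclusion (See Theorem 1 and Corollary 1).

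2. **Matching Lower Bound:** The bound is tight throughout the range of $m/k$, already for bounded-degree graphs with leaves of bounded size (See Theorem 2).

3. **Expanders with Good HCS:** There are $n$-vertex expanders, with unbounded vertex degrees, of width $O(n/\log\log n)$ whose leaf size, community degree and depth are all $O(\log n)$. Hence (★) is false in general, and our upper bound is its sharp replacement (See Theorem 3).

4. **Proof Size:** The largest resolution size needed by an unsatisfiable formula whose graph has width at most $k$ is $2^{\Theta(k\log\log k)}$ (See Corollary 2).

## 2 Preliminaries

Graphs are simple and logarithms are binary. We identify a vertex set with the subgraph it induces. We write $e(S)$ for the number of edges inside $S$, and $e(S,T)$ for the number of edges between disjoint sets $S$ and $T$. For $S\subseteq C$, the *volume* $\operatorname{vol}_C(S)$ is the sum of the degrees, taken in $C$, of the vertices of $S$. We put $M_C=\operatorname{vol}_C(C)=2e(C)$.

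**Variable Incidence Graph (VIG):** The vertices of the VIG of a CNF formula are its variables. Two variables are adjacent if they share a clause.

**Community Structure and Modularity:** For disjoint sets in a graph $C$, let $\beta(S,T)=e(S,T)-\operatorname{vol}_C(S)\operatorname{vol}_C(T)/M_C$. The modularity [15] of a partition $\mathcal P$ of $C$ is

$$Q(\mathcal P)=1-\sum_{A\in\mathcal P}\left(\frac{e(A,C\setminus A)}{M_C}+\frac{\operatorname{vol}_C(A)^2}{M_C^2}\right)=-\frac{2}{M_C}\sum_{\{A,A'\}}\beta(A,A'),\tag{1}$$

where the last sum is over unordered pairs of distinct parts. A partition is *optimal* if it maximizes $Q$.

**Expansion of a Graph:** The edge expansion $h(H)$ is the minimum of $e(S,H\setminus S)/|S|$ over $1\le|S|\le|H|/2$. As in [11], a family is an *expander* if $h$ is bounded away from zero. Its degrees may be unbounded.

The *gap* of $H$ is the second smallest eigenvalue of its Laplacian. A gap of at least $g$ implies $e(S,H\setminus S)\ge g|S||H\setminus S|/|H|$, and so $h(H)\ge g/2$. By the 2-lift theorem of Marcus, Spielman and Srivastava [13], for all powers of two $N\ge t\ge16$ there is a $t$-regular bipartite graph $\Gamma(t,N)$ with $N$ vertices on each side and gap at least $t-2\sqrt t\ge t/2$.

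**Treedepth:** A single vertex has treedepth $1$. A larger connected graph has $\operatorname{td}(G)=1+\min_v\operatorname{td}(G-v)$, and a disconnected graph takes the maximum over its components. Treedepth is monotone under subgraphs and is an upper bound on treewidth. Bounded-degree expanders have linear treedepth.

## 3 Hierarchical Community Structure

**HCS Decompositions:** Let $G$ be a graph with its isolated vertices discarded. An HCS decomposition [11] is a rooted tree of vertex sets, called *communities*, with root $V(G)$. For each community $C$ we choose an optimal partition of the graph $C$, breaking ties arbitrarily. If this partition is trivial, $C$ is a *leaf*. Otherwise its parts are the children of $C$. We use the following parameters.

- The *inter-community edges* of $C$ are the edges joining different children of $C$.
- The *community degree* of $C$ is its number of children.
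- The *depth* of $C$ is its distance from the root.
- For an integer $k\ge1$, the decomposition has *width at most $k$* if every community with more than $k$ vertices is a non-leaf with at most $k$ inter-community edges.

Width restates the hypothesis of (★). Suppose that leaves have size $o(f)$ and that, for each $\varepsilon>0$, communities of size at least $\varepsilon f$ have $o(f)$ inter-community edges. Then the width is eventually at most $\varepsilon f$ for each $\varepsilon$, so it is $o(f)$. The converse is immediate.

## 4 Theoretical Results

We state the results here and prove them in the Appendix.

**Bounding Depth, Treedepth and Expanders.** Bounded width forces all large communities to lie close to the root.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $G$ have $m$ edges and an HCS decomposition of width at most $k$. Then:*

*(a) every community with more than $Kk$ vertices has depth at most $1.45\lambda+O(1)$;*

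*(b) $\operatorname{td}(G)=O(k\lambda)$;*

*(c) for $0<\alpha\le1$, every subgraph $H$ with $h(H)\ge\alpha$ has $O(k\lambda/\alpha)$ vertices.*

The proof compares consecutive levels. A community was not worth splitting inside its parent, yet it is split cheaply one level later. Consequently the volumes along a path of large communities satisfy $M_iM_{i+1}\le2kM_{i-1}$, and the logarithms of $M_i/2k$ grow at least like Fibonacci numbers towards the root. This argument does not cover a child that holds most of its parent's volume. We show separately that such a child has only $O(k)$ vertices.

**Corollary 1.** *A family of graphs of width at most $k$ with $k\lambda=o(f)$ has treedepth $o(f)$ and contains no expander of size $f$. If $m=O(f)$, then $k=o(f)$ suffices.*

The second sentence holds because $\log\log(4+O(x))=o(x)$ as $x=f/k\to\infty$. It covers linear-size expanders in graphs of bounded average degree.

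**Matching Lower Bounds.** The factor $\lambda$ is necessary, and any bounded-degree graph of the corresponding size can be hidden.

**Theorem 2.** *For every $d$ there are constants $\varepsilon,\Delta,\rho_0>0$ such that the following holds whenever $k\ge\rho\ge\rho_0$. Every graph $H$ with maximum degree at most $d$ and at most $\varepsilon k\log\log\rho$ vertices is an induced subgraph of a graph $G$ such that:*

- *$G$ has maximum degree at most $\Delta$ and at most $\rho k$ edges;*
- *every HCS decomposition of $G$ has width at most $k$ and leaves of size at most $2\Delta^2$.*

Taking $H$ to be an expander shows that Theorem 1(b) and (c) are tight, the latter for constant $\alpha$. If vertex degrees may grow, the other parameters restricted in [11] can be kept small as well.

**Theorem 3.** *For every $d$ there are infinitely many powers of two $n$ such that the following holds. Every $n$-vertex graph $H$ of maximum degree at most $d$ is a spanning subgraph of a graph $G$ with a unique HCS decomposition. This decomposition has width $O(n/\log\log n)$, and its leaf size, community degree and depth are $O(\log n)$.*

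With $H=\Gamma(16,n/2)$ and $f(n)=n$, this contradicts (★). The argument in [11] selects a smallest community that contains a $1-o(1)$ fraction of the expander, and infers that its split separates a constant fraction. In our graphs, each of $\Theta(\log\log n)$ levels removes an $o(1)$ fraction, and together these levels remove everything.

**Resolution Size.** The same bounds govern proof size.

**Corollary 2.** *(a) If the VIG of an unsatisfiable CNF formula has $m$ edges and an HCS decomposition of width at most $k$, then the formula has a tree-like resolution refutation of size $2^{O(k\lambda)}$.*

*(b) For all sufficiently large $\rho$ and all $k\ge\rho$, some unsatisfiable formula with clauses of at most three literals requires resolution size $2^{\Omega(k\log\log\rho)}$, while its VIG has at most $\rho k$ edges and all its HCS decompositions have width at most $k$.*

## 5 Related Work

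**Community Structure and SAT:** Mull et al. [14] proved hardness for formulas with good flat community structure. Li et al. [11] gave hard formulas for several combinations of HCS parameters. They also outlined how to embed a hard formula whose size is comparable to the number of inter-community edges. We borrow their padding by positive clauses in Corollary 2(b). Upper bounds are known for other decompositions, such as h-modularity [7] and proofdoors [17].

**Modularity and Expansion:** Inequality (2) below is the standard condition behind the resolution limit [6]. Louf, McDiarmid and Skerman [12] characterize by this condition the connected components that an optimal partition splits. They also show that modularity bounded away from one is equivalent to having an expander on a constant fraction of the edges. Their results concern a single partition, whereas we apply the inequality across levels. It is known that optimal parts are connected and are not singletons [4,18].

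**Bounds on Modularity:** Three of our lemmas adapt familiar ideas. Lemma 3 uses a spanning forest to find profitable parts, as in [16]. Lemma 6 uses expansion to keep planted communities whole, as in [9]. Lemma 8 is a variant of the spectral bound on modularity [5].

**Width Parameters:** SAT can be decided in time exponential only in the treewidth of the VIG [1], so Theorem 1 also gives an algorithm with running time $2^{O(k\lambda)}$ times a polynomial. A CDCL variant guided by a treedepth decomposition, with running time exponential only in its depth, appears in [10].

## 6 Conclusions and Future Work

For graphs of HCS width at most $k$, the worst-case treedepth, expander size and logarithm of resolution size are all $\Theta(k\log\log k)$. The upper bound uses optimality only through Lemma 1. It therefore holds whenever no chosen partition can be improved by splitting a part in two or by merging a singleton into another part. The Louvain heuristic used in [11] does not guarantee this, and we leave its analysis open. We also make no claim that industrial instances have width small enough for Corollary 2 to explain observed run times.

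# Appendix

## A Upper Bounds

Throughout this section we fix an HCS decomposition of width at most $k$.

### A.1 Parts of Optimal Partitions

**Lemma 1.** *Let $A$ be a part of an optimal partition of a graph $C$ without isolated vertices. Then $A$ is connected, $|A|\ge2$, and every $S\subseteq A$ satisfies*

$$e(S,A\setminus S)\ge\operatorname{vol}_C(S)\operatorname{vol}_C(A\setminus S)/M_C,\tag{2}$$

$$2e(S)M_C\le\operatorname{vol}_C(S)\bigl(\operatorname{vol}_C(S)+\operatorname{vol}_C(C\setminus A)\bigr).\tag{3}$$

*Proof.* If (2) failed, then by (1) splitting $A$ into $S$ and $A\setminus S$ would increase $Q$. Connectivity follows from (2). To obtain (3), substitute into (2) the relations

$$e(S,A\setminus S)\le\operatorname{vol}_C(S)-2e(S),\qquad \operatorname{vol}_C(A\setminus S)=M_C-\operatorname{vol}_C(S)-\operatorname{vol}_C(C\setminus A).$$

Finally, suppose $A$ is a single vertex of degree $\delta$. Then $\sum_{A'\ne A}\beta(A,A')=\delta^2/M_C>0$, so merging $A$ with some other part increases $Q$. ∎

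By induction, no community has an isolated vertex, and every community other than the root is connected. In particular $|S|\le\operatorname{vol}_C(S)$ for every subset $S$ of a community $C$.

**Lemma 2.** *If $A$ is a child of $C$ and $|A|>k$, then $A$ has a child $B$ with $\operatorname{vol}_A(A\setminus B)\le2kM_C/\operatorname{vol}_C(A)$.*

*Proof.* Let $B$ be a child of $A$ maximizing $\operatorname{vol}_C(B)$. Summing (2) over the children $S$ of $A$ gives

$$2k\ge\sum_S e(S,A\setminus S)\ge\operatorname{vol}_C(A)\operatorname{vol}_C(A\setminus B)/M_C.$$

The lemma follows because $\operatorname{vol}_A\le\operatorname{vol}_C$. ∎

**Lemma 3.** *Let $A$ be a child of $C$ with $\operatorname{vol}_C(C\setminus A)\le D$. Let $P\subseteq A$ induce a graph without isolated vertices, and suppose that every vertex of $P$ has degree at most $D$ in $C$. Then $|P|\le12D\operatorname{vol}_C(P)/M_C$.*

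*Proof.* All degrees and volumes are taken in $C$. A minimal edge cover partitions $P$ into stars with at least one edge each. It suffices to prove the inequality for the vertex set $Z$ of one star.

Let the star have $\ell$ outer vertices, listed by increasing degree. Let $i\ge1$ be largest such that the first $i$ of them have total degree at most $D$. Let $S$ consist of these $i$ vertices and the centre. Then $e(S)\ge i$ and $\operatorname{vol}(S)\le2D$, so (3) gives

$$2iM_C\le3D\operatorname{vol}(S)\le6D^2.$$

If $i=\ell$, then $|Z|\le2i\le3D\operatorname{vol}(Z)/M_C$. Otherwise the average degree of the outer vertices is at least that of the first $i+1$, which exceeds $D/(i+1)\ge D/(2i)\ge M_C/(6D)$. Hence $|Z|\le2\ell\le12D\operatorname{vol}(Z)/M_C$. ∎

### A.2 Dominant Communities Are Small

Call a child $A$ of $C$ *dominant* if $\operatorname{vol}_C(A)>M_C/2$. Set $K=2^{65}$, a constant we have not tried to optimize.

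**Lemma 4.** *Every dominant community has at most $Kk$ vertices.*

*Proof.* Let $A_0$ be dominant. If $A_i$ is dominant and $|A_i|>8k$, then Lemma 2 gives a child $A_{i+1}$ with

$$\operatorname{vol}_{A_i}(A_i\setminus A_{i+1})\le4k<M_{A_i}/2.$$

This child is again dominant. We thus obtain a chain $A_0\supsetneq\dots\supsetneq A_s$ with $|A_s|\le8k$.

Let $Z_i=A_i\setminus A_{i+1}$ and $n_i=|A_0\setminus A_i|$. The set $Z_i$ has at most $4k$ vertices. It is a union of communities, so it has no isolated vertex. Each of its vertices has degree at most $4k$ in $A_i$, and hence at most $n_i+4k$ in $A_0$.

For $y\ge8k$ with $2y\le n_s$, let $P_y$ be the union of the sets $Z_i$ with $y\le n_i<2y$. The numbers $n_i$ start at $0$ and increase in steps of at most $4k$. Therefore $P_y\subseteq A_1$ and $|P_y|\ge y-4k\ge y/2$. The vertices of $P_y$ have degree at most $5y/2$ in $A_0$. Lemma 3, with $C=A_0$, $A=A_1$ and $D=5y/2$, now gives

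$$\operatorname{vol}_{A_0}(P_y)\ge M_{A_0}/60.$$

If $n_s\ge2^{64}k$, this applies to the 61 disjoint sets $P_y$ with $y=8k\cdot2^j$ and $0\le j\le60$, which is impossible. Thus $|A_0|\le2^{64}k+8k$. ∎

**Lemma 5.** *Every community $C$ other than the root has $M_C=O(k^3)$.*

*Proof.* We may assume $|C|>k$. Since $C$ is connected, it has at most $k+1$ children. So some child $A$ satisfies

$$M_C\le(k+1)\operatorname{vol}_C(A)\le(k+1)(M_A+k).$$

It remains to show $M_A=O(k^2)$, which is clear if $|A|\le k$. Otherwise Lemma 2 gives a child $B$ of $A$ with $\operatorname{vol}_A(A\setminus B)\le2k(k+1)$. If $B$ is not dominant, then $M_A\le4k(k+1)$. If $B$ is dominant, then $M_A\le2(M_B+k)\le2(K^2k^2+k)$ by Lemma 4. ∎

### A.3 Proof of Theorem 1

(a) Let $C_0,\dots,C_t$ be a path from the root with $t\ge2$ and $|C_t|>Kk$. Write $M_i=M_{C_i}$. By Lemma 4, none of $C_1,\dots,C_t$ is dominant. For $1\le i<t$, apply (2) to the part $C_i$ of $C_{i-1}$ with $S=C_{i+1}$:

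$$k\ge e(C_{i+1},C_i\setminus C_{i+1})\ge\frac{M_{i+1}\operatorname{vol}_{C_i}(C_i\setminus C_{i+1})}{M_{i-1}}\ge\frac{M_{i+1}M_i}{2M_{i-1}}.$$

The numbers $x_i=\log(M_i/2k)$ are at least $1$, and they therefore satisfy $x_{i-1}\ge x_i+x_{i+1}$. By induction $x_{t-j}\ge\varphi^{j-1}$, where $\varphi$ is the golden ratio. On the other hand, $M_1\le2m$ and Lemma 5 give

$$\varphi^{t-2}\le x_1\le\min\{\log(m/k),\ 2\log k+O(1)\}.$$

Hence $t\le\lambda/\log\varphi+O(1)$, and $1/\log\varphi<1.45$.

(b) Let $C$ be a community with more than $Kk$ vertices. Deleting one endpoint of each inter-community edge shows that $\operatorname{td}(C)\le k+\max_A\operatorname{td}(A)$, where $A$ ranges over the children of $C$. All other communities have treedepth at most $Kk$. Now apply (a).

(c) We may assume $|H|>2Kk$. The communities containing more than half of the vertices of $H$ form a path $C_0,\dots,C_t$ from the root. By (a), $t=O(\lambda)$, and $C_t$ is not a leaf. Delete the at most $(t+1)k$ inter-community edges of these communities. Every remaining component $S$ of $H$ has $|S|\le|H|/2$, so at least $\alpha|S|$ deleted edges leave it. Summing over the components gives $\alpha|H|\le2(t+1)k$. ∎

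## B Lower Bounds

### B.1 Forcing an Optimal Partition

**Lemma 6.** *Let $\mathcal P$ be a partition of a graph $C$ of volume $M$ without isolated vertices. Suppose that:*

*(i) distinct parts $A,A'$ satisfy $e(A,A')\le\operatorname{vol}(A)\operatorname{vol}(A')/(4M)$;*

*(ii) for each part $A$ and each nonempty $S\subseteq A$ with $\operatorname{vol}(S)\le\operatorname{vol}(A)/2$,*

$$e(S,A\setminus S)>2e(S,C\setminus A)+2\operatorname{vol}(S)\operatorname{vol}(A)/M.$$

*Then $\mathcal P$ is the unique optimal partition.*

*Proof.* Let $\mathcal R\ne\mathcal P$ be a partition. A *piece* is a nonempty set $S=A\cap R$ with $A\in\mathcal P$ and $R\in\mathcal R$. Write $A_S=A$, and call $S$ *minor* if $\operatorname{vol}(S)\le\operatorname{vol}(A_S)/2$. By (1),

$$\tfrac M2\bigl(Q(\mathcal P)-Q(\mathcal R)\bigr)=\Sigma_{\mathcal P}-\Sigma_{\mathcal R},$$

where $\Sigma_{\mathcal P}$ sums $\beta$ over pairs of pieces in a common part of $\mathcal P$, and $\Sigma_{\mathcal R}$ is defined likewise.

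Every pair counted in $\Sigma_{\mathcal P}$ includes a minor piece, so

$$\Sigma_{\mathcal P}\ge\sum_{S\text{ minor}}\left(\tfrac12e(S,A_S\setminus S)-\operatorname{vol}(S)\operatorname{vol}(A_S)/M\right).$$

In $\Sigma_{\mathcal R}$, the pairs that include a minor piece contribute at most $\sum_{S\text{ minor}}e(S,C\setminus A_S)$. Every other pair contributes a strictly negative amount, by (i).

If there is a minor piece, then (ii) gives $\Sigma_{\mathcal P}>\Sigma_{\mathcal R}$. If there is none, then $\mathcal R$ is a proper coarsening of $\mathcal P$, and $\Sigma_{\mathcal R}<0=\Sigma_{\mathcal P}$. ∎

### B.2 The Layered Graph

Both lower bounds use one construction. It spreads $H$ over layers whose volumes grow so fast that modularity removes exactly one layer at each level.

Fix $d$. Let $b=24(2d+1)$, let $a\ge48b$ be a fixed power of two, and put $\Lambda=64a$. Let $p\ge2a$ be a power of two.

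**Terminals.** Take disjoint sets $T_1,\dots,T_L$ of $p$ *terminals* each. On them place the following *links*:

- a copy $X_j$ of $\Gamma(a,p/2)$ on each $T_j$;
- a $b$-regular bipartite graph $Y_j$ between $T_j$ and $T_{j+1}$, for $j<L$;
- an arbitrary graph $H$ of maximum degree at most $d$.

Each terminal meets at most $a+2b+d\le2a$ links.

**Blocks.** Layer $j$ consists of $c_j\ge2$ disjoint *blocks* of $N_j$ vertices each. Every block contains $p/c_j$ terminals of $T_j$, assigned arbitrarily, and its other vertices are new. On each block we place a $D_j$-regular graph of edge expansion at least $h_j$. With $v_j=c_jN_jD_j/p$, we require

$$h_j\ge\Lambda\max\{1,D_j/c_j\},\qquad N_jD_j\ge\Lambda p,\qquad v_j\ge3v_{j-1}^2\quad(j\ge2).\tag{4}$$

The graph $G$ is the union of the links and the block graphs, with repeated edges kept once. Let $C_i$ be the union of layers $1,\dots,i$.

**Lemma 7.** *The unique optimal partition of $C_i$ consists of the blocks of layer $i$ and, if $i>1$, the set $C_{i-1}$. It cuts at most $2ap$ edges.*

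*Proof.* Every cut edge is a link meeting $T_i$, which proves the second statement. For the first we check the conditions of Lemma 6. Volumes are taken in $C_i$, and $M=M_{C_i}$.

Since $D_j\ge h_j\ge64a$, the degrees in layer $j$ lie between $D_j$ and $1.1D_j$. By (4) we have $v_j\ge\Lambda$, and so $v_{j+1}\ge12v_j$. Summing a geometric series gives

$$v_jp\le\operatorname{vol}(C_j)\le1.1p\sum_{l\le j}v_l\le1.2v_jp\qquad(j\le i).\tag{5}$$

In particular, each block $B$ of layer $i$ satisfies $1/(1.2c_i)\le\operatorname{vol}(B)/M\le1.1/c_i$.

*Condition (i).* Of any two parts, one is a block $B$ of layer $i$. The other, $A'$, contains a block and so has volume at least $\Lambda p$. Hence

$$e(B,A')\le\frac{2ap}{c_i}\le\frac{\Lambda p}{4.8c_i}\le\frac{\operatorname{vol}(B)\operatorname{vol}(A')}{4M}.$$

*Condition (ii) for a block $B$.* If $\operatorname{vol}(S)\le\operatorname{vol}(B)/2$, then $|S|\le0.55N_i$. Thus

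$$e(S,B\setminus S)\ge h_i|S|/2\ge32a\max\{1,D_i/c_i\}|S|.$$

The right side of (ii) is at most $(4a+3D_i/c_i)|S|$, which is smaller.

*Condition (ii) for $C_u$, where $u=i-1$.* Let $S\subseteq C_u$ be nonempty with $\operatorname{vol}(S)\le\operatorname{vol}(C_u)/2$. For $j\le u$, let $\mu_j$ be the fraction of layer $j$ lying in $S$, and let $\tau_j$ be the fraction of $T_j$ lying in $S$. Put

$$\mu=\max_j\mu_j,\qquad\sigma=\min\Bigl\{1,\sum_j\tau_j\Bigr\},\qquad x=e(S,C_u\setminus S)/p.$$

By (5), $\mu_u\le0.6$ and $\operatorname{vol}(S)\le1.2\mu v_up$. Therefore

$$2\operatorname{vol}(S)\operatorname{vol}(C_u)/M\le2.88\,\mu p\,v_u^2/v_i\le\mu p.$$

At most $bp\tau_u$ edges of $Y_u$, and at most $dp\sigma$ edges of $H$, join $S$ to layer $i$. So it suffices to prove

$$x>2b\tau_u+2d\sigma+\mu.\tag{6}$$

The block graphs, the graphs $X_j$ and the graphs $Y_j$ give, respectively,

$$x\ge\Lambda\sum_{j\le u}|\mu_j-\tau_j|,\qquad x\ge\frac a2\sum_{j\le u}\tau_j(1-\tau_j),\qquad x\ge b\sum_{j<u}|\tau_j-\tau_{j+1}|.\tag{7}$$

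The second bound follows from the gap of $X_j$, and the third from the regularity of $Y_j$. For the first, let $S$ contain a fraction $\mu_B$ of the vertices and a fraction $\tau_B$ of the terminals of a block $B$ in layer $j$. Since $N_j\ge p/c_j$, both $B\cap S$ and $B\setminus S$ have at least $(p/c_j)|\mu_B-\tau_B|$ vertices. So at least $\Lambda(p/c_j)|\mu_B-\tau_B|$ edges of $B$ are cut. Summing over the blocks and using the triangle inequality gives the first bound.

If $x>3b$, then (6) is immediate. Otherwise the first bound in (7) gives $\tau_u\le0.6+3b/\Lambda\le2/3$, and the second then gives $\tau_u\le6x/a$.

We claim that $\sigma\le6x/b$. If some $\tau_j$ exceeds $5/6$, the third bound gives $x\ge b/6$, which suffices. If none does, the second bound gives $\sigma\le12x/a\le6x/b$.

Finally, $\mu\le\sigma+x/\Lambda$ by the first bound. Altogether,

$$0<2b\tau_u+2d\sigma+\mu\le\left(\frac{12b}{a}+\frac{6(2d+1)}{b}+\frac1\Lambda\right)x\le\frac34x.$$

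This proves (6). ∎

### B.3 Sparse Blocks: Proof of Theorem 2

Put $D=4\Lambda$, $\Delta=2D$ and $\rho_0=D^8$. Let $p$ be the largest power of two with $Dp\le k$. Let $L\ge1$ be the largest integer with $D^{4^L}\le\sqrt\rho$. Then $Lp=\Omega(k\log\log\rho)$.

Let layer $j$ have $c_j=D^{4^j}$ blocks, each carrying a copy of $\Gamma(D,p/2)$. The number $c_j$ is a power of two with $c_j\le\sqrt k\le p$, so it divides $p$. We have $N_j=p$, $D_j=D$, $h_j=D/4=\Lambda$ and $v_j=Dc_j$, so (4) holds.

Before $H$ is placed, the graph has maximum degree at most $\Delta$. It therefore has an independent set of at least $Lp/(\Delta+1)$ terminals. For small enough $\varepsilon$ we can place $H$ on this set, which makes $H$ an induced subgraph of $G$. The maximum degree is still at most $1.1D\le\Delta$. By (5), $G$ has at most $0.6Dc_Lp\le\rho k$ edges.

By Lemma 7, each $C_i$ is split by cutting at most $2ap\le k$ edges. Every other community lies in a block and so has at most $p\le k$ vertices. Thus the width is at most $k$.

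For a leaf $C$, apply (3) with $A=C$ and with $S$ the endpoints of an edge. This gives $|C|\le M_C\le2\Delta^2$. ∎

### B.4 Dense Blocks: Proof of Theorem 3

We need blocks of widely varying density whose decompositions are known exactly. Let $q$ be a sufficiently large power of two, and let $r=\lfloor q/\log q\rfloor$.

**Lemma 8.** *For each power of two $t$ with $32\le t\le2^r$, there is a regular graph on $32q^{r+1}$ vertices with degree between $qt$ and $(r+1)qt$ and with edge expansion at least $qt/2$. Its HCS decomposition is unique and is a complete $q$-ary tree of depth $r$ with leaves of size $32q$.*

*Proof.* Put $t_j=\min\{t,2^{j+5}\}$, so that $t_0=32$ and $t_r=t$. Let $W_0$ be a clique on $32q$ vertices. Form $W_j$ from $q$ copies of $W_{j-1}$ by joining each pair of copies with $\Gamma(t_j,32q^j)$. Then $W_j$ is regular of degree

$$\delta_j=32q-1+(q-1)(t_1+\dots+t_j)\le(j+1)qt_j.$$

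We show by induction that $W_j$ has gap at least $qt_j$ and that, for $j\ge1$, its $q$ copies form its unique optimal partition. The clique $W_0$ has gap $32q$. Its only optimal partition is the trivial one, because $\beta(S,T)>0$ for all disjoint nonempty sets in a clique.

Let $j\ge1$, $N=|W_j|$ and $\theta=qt_j$. Since $\delta_j-\theta=\delta_{j-1}-t_j$ and $t_j\le 2t_{j-1}$, we have

$$0<\delta_j-\theta\le jqt_{j-1}.$$

Let $U$ be the space of vectors that are constant on each copy. The Laplacian preserves $U$ and $U^\perp$, and it acts as multiplication by $\theta$ on the vectors of $U$ with sum zero. A vector $z\in U^\perp$ sums to zero on every copy. The gaps of the copies and of the bipartite graphs then bound its Laplacian form from below by $\theta'\|z\|^2$, where

$$\theta'=qt_{j-1}+(q-1)\bigl(t_j-2\sqrt{t_j}\bigr).$$

Since $t_j\le2t_{j-1}$ and $t_{j-1}\ge32$, we have $2\sqrt{t_j}\le t_{j-1}/2$. Using $j\le r<q/2-2$, we obtain

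$$\theta'\ge\theta+(q/2-2)t_{j-1}>\theta+(\delta_j-\theta)/q=:\kappa.$$

In particular $\theta'>\theta$, so the gap of $W_j$ is $\theta$.

By (1), a partition is optimal exactly when it minimizes the sum over its parts $R$ of

$$\operatorname{cost}(R)=e(R,W_j\setminus R)+\delta_j|R|^2/N.$$

Let $y$ be the projection of the indicator vector of $R$ onto $U$. Then $\|y\|^2=(q/N)\sum_V|R\cap V|^2$, where $V$ ranges over the copies. Hence $\|y\|^2\le q|R|^2/N$, with equality only if $R$ lies in one copy. Also $\|y\|^2\le|R|$, with equality only if $R$ is a union of copies. It follows that

$$\begin{aligned}\operatorname{cost}(R)&\ge\theta\bigl(\|y\|^2-|R|^2/N\bigr)+\theta'\bigl(|R|-\|y\|^2\bigr)+\delta_j|R|^2/N\\&\ge\kappa\|y\|^2+\theta'\bigl(|R|-\|y\|^2\bigr)\ \ge\ \kappa|R|.\end{aligned}$$

Equality holds throughout exactly when $R$ is one copy. So the partition into copies is the only one of total cost $\kappa N$, and all others cost more. This completes the induction, and $W_r$ has the stated properties. ∎

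*Proof of Theorem 3.* Let $N=32q^{r+1}$ and $p=qN$. Let $L$ be the largest power of two with $4^L\le r/\log q$, and put $n=Lp$. Then $n$ is a power of two, $\log n=\Theta(q)$, and $L=\Theta(\log\log n)$.

Divide the vertices of $H$ into $T_1,\dots,T_L$ and add the links $X_j$ and $Y_j$. The Hajnal–Szemerédi theorem [8] states that a graph on $qN$ vertices with maximum degree less than $q$ can be partitioned into $q$ independent sets of size $N$. Since $2a<q$, we can apply it to the links inside each $T_j$. We take the resulting sets as the blocks of layer $j$. Thus $c_j=q$, every vertex is a terminal, and no link lies inside a block.

On each block of layer $j$, place the graph of Lemma 8 with $t=q^{4^j}\le2^r$. Then

$$v_j=D_j,\qquad q^{4^j+1}\le D_j\le q^{4^j+2}.$$

For large $q$ these bounds give the second and third conditions of (4). The first holds because $h_j=qt/2$, $D_j/c_j\le(r+1)t$ and $r=o(q)$.

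Lemmas 7 and 8 now determine the whole decomposition. Its leaves have size $32q$, its community degree is at most $q+1$, and its depth is $L+r$. All three are $O(\log n)$. Each $C_i$ is split by cutting at most $2ap$ edges, and every other community has at most $N\le p$ vertices. So the width is at most $2an/L=O(n/\log\log n)$. ∎

## C Resolution Size: Proof of Corollary 2

(a) We use the standard bound of decision-tree depth by treedepth. An unsatisfiable formula without an empty clause has an unsatisfiable subformula on one connected component of its VIG. Query a variable whose deletion lowers the treedepth of that component, and recurse on the two restrictions of the subformula. This yields a decision tree that finds a falsified clause and whose depth is at most the treedepth of the VIG. By Theorem 1(b), the corresponding tree-like refutation has size $2^{O(k\lambda)}$.

(b) Tseitin contradictions on cubic expanders are 3-CNF formulas whose VIGs have maximum degree at most $4$. With $\nu$ variables they require resolution size $2^{\Omega(\nu)}$ [3,19]. Choose such a formula $F_0$ with $\nu=\Theta(k\log\log\rho)$, small enough that Theorem 2 applies to its VIG $H$. Let $G$ be the resulting graph.

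Form $F$ from $F_0$ by adding the clause $x\vee y$ for every edge $xy$ of $G$ that is not in $H$. The VIG of $F$ is $G$. Since $H$ is induced, every added clause contains a variable outside $H$. Setting all such variables to true restricts $F$ to $F_0$. Restrictions do not increase resolution size, so $F$ requires size $2^{\Omega(k\log\log\rho)}$. ∎
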